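# Exact Conditions and a Square-Root Law for Safety Filtering under Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter is placed between a possibly corrupted control signal and the actuators of a stable linear plant. It must keep the state safe under every admissible attack while changing the signal by at most a fraction $\gamma$ in the $L_2$ sense. Available designs use linear filters and sufficient matrix inequalities. For a plant initially at rest, we give a necessary and sufficient condition for the existence of a causal, possibly nonlinear, filter against stealthy or non-stealthy attacks. For non-stealthy attacks and a compact convex safe set, this condition is equivalent to a sequence of finite convex programs. When the inputs range over the unit ball, all of them are filtered, and the safe set is a centered ellipsoid, we also give an explicit filter of the plant order $n$. It enforces a safe radius $16\sqrt n\,(1-\gamma)\ln(e/\gamma)\,\sigma$, where $0<\gamma<1$ and $\sigma$ is the $H_\infty$ norm of the plant. No causal filter can improve the order $\sqrt n$ in general. On a family of plants and for fixed $\gamma$, a filter of this form beats every linear time-invariant filter by a factor of order $n$.

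## I. Introduction

An adversary who controls the network between a controller and a plant can replace the control signal by any signal of admissible amplitude. Escudero, Murguia, Massioni and Zamaï [1] proposed to counter this with a filter at the actuators. Their main theorem gives matrix inequalities under which a linear time-invariant (LTI) filter confines the state to a safe ellipsoid and has $H_\infty$ distortion at most $\gamma$. Later papers treat sensor attacks [2] and develop the semidefinite synthesis further [3].

The conditions of [1] are sufficient only. As noted in [1, Remark 4], they rely on a quadratic Lyapunov function, the S-procedure, and a lower bound on a quadratic term. Their failure does not show that no filter exists. We know of no necessary and sufficient condition for this filtering problem. Related work addresses linear designs with mixed peak and $H_\infty$ specifications [4], constrained $H_\infty$ control in discrete time [5], and the effect of a barrier-function filter on an $H_\infty$ controller [6].

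We keep the architecture of [1], in which the filter sees only the received control signal. We also keep its two requirements, but we allow the filter to be nonlinear. For a plant initially at rest, we prove the following.

1. A filter exists if and only if a single differential inequality has a solution (Theorem 1). This covers stealthy attacks, partial filtering, and degenerate or off-center ellipsoids containing the origin. None of the three sources of conservatism remains.
2. For non-stealthy attacks and a compact convex safe set, the inequality is equivalent to a sequence of finite convex programs. Their values converge to the least achievable distortion (Theorem 2).
3. For a ball of inputs, full filtering and centered ellipsoids, an explicit filter of order $n$ is available (Theorem 3). Against non-stealthy attacks, its safe radius is within a factor $O(\sqrt n\ln(e/\gamma))$ of the optimum over all causal filters, and the order $\sqrt n$ in its radius is sharp (Theorem 4). The corresponding factor for the conditions of [1] is unbounded already for $n=2$.
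4. In the same non-stealthy setting and for fixed $\gamma$, LTI filters of arbitrary order can lose a factor of order $n$ (Section V). Hence no refinement of linear synthesis can match items 1–3.

Several tools are borrowed. The first two results adapt the required supply of Willems [7], proximal conditions from differential games [8], sampled feedback from an inf-convolution [9], and conjugate Lyapunov functions [10]. The explicit filter is a continuous version of the error governor of [11], based on the admissible set studied in [12]. Our contribution there is the bound on its distortion. That bound uses an inequality of Borwein and Erdélyi [13], which also underlies the multi-frequency decomposition of [14]. That nonlinear controllers can outperform linear ones for peak criteria is known in feedback problems [15].

Section II states the problem and Section III proves two lemmas. Section IV contains the theorems, and Section V gives the comparison with linear filters.

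**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. We write $\|\cdot\|_{H_\infty}$ for the $H_\infty$ norm and $\operatorname{meas}$ for Lebesgue measure. The convex conjugate of $W$ is $W^*(x)=\sup_p\,[p^\top x-W(p)]$, and $\partial W$ is its convex subdifferential. A vector $p$ is a *proximal subgradient* of $V$ at $y$ if $V(y)<\infty$ and, for some $k\ge0$ and all $x$ near $y$,
$$V(x)\ge V(y)+p^\top(x-y)-k|x-y|^2 .$$
For convex $V$, this means $p\in\partial V(y)$.

## II. Problem Formulation

### A. System Dynamics

The plant is
$$\dot x=Ax+Bv,\qquad x(0)=0, \tag{1}$$
with $x\in\mathbb R^n$, applied input $v\in\mathbb R^m$, and $A$ Hurwitz. After a linear change of state coordinates, we may assume that $x^\top Ax\le-a|x|^2$ for some $a>0$.

### B. Adversarial Capabilities

We fix a nonempty compact input set $U\subset\mathbb R^m$, a closed safe set $X_s\ni0$, and an open normal operation set $X_n\ni0$. An alarm is raised when the state reaches the boundary of $X_n$.

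**Definition 1 (Attack).** An attack is a measurable signal $u:[0,\infty)\to U$ received in place of the control signal. It is *stealthy on* $[0,T]$ if $x(t)\in X_n$ for all $t\in[0,T]$. The *non-stealthy case* is $X_n=\mathbb R^n$.

### C. Safety-Preserving Filters

**Definition 2 (Filter).** A filter assigns to each attack $u$ a locally square-integrable correction $z$. It is causal: for every $T$, the restriction of $z$ to $[0,T]$ depends only on that of $u$. The filter output is $u+z$ and the plant receives
$$v=u+\Gamma z,$$
where the diagonal matrix $\Gamma$ selects the filtered channels.

**Problem 1.** Given $\gamma\ge0$, find a filter such that, for every attack and every $T\ge0$:

- **(S)** $x(T)\in X_s$ whenever the attack is stealthy on $[0,T]$;
- **(D)** $\int_0^T|z|^2dt\le\gamma^2\int_0^T|u|^2dt$.

A stable LTI filter $u\mapsto u+z$ with transfer matrix $F$ and $\|F-I\|_{H_\infty}\le\gamma$ satisfies (D). Every filter produced by [1, Theorem 1] solves Problem 1, with $X_n$ the interior of the normal operation ellipsoid.

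**Remark 1.** A nonzero initial plant state $x_0$ adds $e^{At}x_0$ to the trajectory. In the non-stealthy case, the state then converges to $X_s$, which is the asymptotic form of safety considered in [1].

## III. Preliminary Tools

### A. Storage Certificates

Define the continuous function
$$\varphi(q)=\max_{u\in U}\big(q^\top u-\gamma^2|u|^2\big)-\tfrac14|\Gamma q|^2 . \tag{2}$$
Its last term equals $\min_z\,(q^\top\Gamma z+|z|^2)$, and the minimum is attained at $z=-\frac12\Gamma q$.

**Definition 3 (Certificate).** A certificate is a lower semicontinuous function $V:\mathbb R^n\to[0,\infty]$ with $V(0)=0$ and $V=\infty$ outside $X_s$, such that
$$p^\top Ay+\varphi(B^\top p)\le0 \tag{3}$$
for every $y\in X_n$ and every proximal subgradient $p$ of $V$ at $y$.

For $\varepsilon>0$, put
$$V_\varepsilon(x)=\min_y\Big[V(y)+\frac{|x-y|^2}{2\varepsilon}\Big].$$

**Lemma 1 (Regularized Certificate).** Let $V$ be a certificate, let $y$ attain the minimum in $V_\varepsilon(x)$, and set $p=(x-y)/\varepsilon$. Then $y\in X_s$ and
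$$|x-y|^2\le2\varepsilon V_\varepsilon(x)\le|x|^2, \tag{4}$$
$$V_\varepsilon(x')\le V_\varepsilon(x)+p^\top(x'-x)+\frac{|x'-x|^2}{2\varepsilon}\quad\text{for all }x'. \tag{5}$$
If $y\in X_n$, then $z=-\frac12\Gamma B^\top p$ satisfies, for every $u\in U$,
$$p^\top(Ax+Bu+B\Gamma z)+|z|^2-\gamma^2|u|^2\le-a\varepsilon|p|^2 . \tag{6}$$

*Proof:* Since $V\ge0$ and $V(0)=0$, we have (4) and $V(y)<\infty$, so $y\in X_s$. Using $y$ as a competitor in $V_\varepsilon(x')$ gives (5). Minimality of $y$ gives
$$V(y')\ge V(y)+p^\top(y'-y)-\frac{|y'-y|^2}{2\varepsilon},$$
so $p$ is a proximal subgradient at $y$. Because $x=y+\varepsilon p$, the left side of (6) is at most $p^\top Ay+\varphi(B^\top p)+\varepsilon p^\top Ap$. Now apply (3). ∎

### B. Peak of the Free Response

For a matrix $C$, define
$$\sigma=\|C(sI-A)^{-1}B\|_{H_\infty},\qquad \nu(x)=\sup_{t\ge0}|Ce^{At}x| .$$
The function $\nu$ is a seminorm. It satisfies $|Cx|\le\nu(x)$ and $\nu(e^{At}x)\le\nu(x)$ for $t\ge0$. The next lemma shows that $\nu$ is rarely much larger than $\sqrt n\,\sigma$.

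**Lemma 2 (Time Spent at High Levels).** Let $x$ solve (1), with $|v(t)|\le\kappa$ on $[0,T]$ and $\kappa>0$. For every $b>0$ and every integer $k\ge1$,
$$\operatorname{meas}\{t\in[0,T]:\nu(x(t))>kb\}\le\Big(\frac{8n\sigma^2\kappa^2}{b^2}\Big)^{k}\frac1{\kappa^2}\int_0^T|v|^2dt . \tag{7}$$

*Proof:* We first show, by the argument of [13], that every free response $f(\tau)=Ce^{A\tau}\xi$ satisfies
$$|f(t)|^2\le\frac nt\int_0^{2t}|f|^2d\tau\qquad(t>0). \tag{8}$$
Each component of $f$ lies in the solution space $E$ of the scalar differential equation given by the characteristic polynomial of $A$. This space has dimension $n$ and is invariant under translations. Take a basis $f_1,\dots,f_n$ of $E$ that is orthonormal in $L_2(0,t)$. Since $\int_0^t\sum_if_i^2=n$, some $\tau_0\in[0,t]$ has $\sum_if_i(\tau_0)^2\le n/t$. By Cauchy–Schwarz,
$$\psi(\tau_0)^2\le\frac nt\int_0^t\psi^2\qquad\text{for all }\psi\in E.$$
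Applying this to the components of $f(\cdot+t-\tau_0)$ and summing gives (8).

Next, consider $k=1$. Set $v=0$ after time $T$ and let $w=|Cx|^2+\sigma^2|v|^2$. Then $\int_0^\infty w\le2\sigma^2\int_0^T|v|^2$. Fix a time $s$ and let $f(\tau)=Ce^{A\tau}x(s)$. This function equals $Cx(s+\tau)$ minus the zero-state response to the input applied after $s$. Hence
$$\int_0^{2t}|f|^2d\tau\le2\int_s^{s+2t}w\,d\tau . \tag{9}$$
If $\nu(x(s))>b$, then $|f(t)|>b$ for some $t>0$. By (8) and (9), the mean of $w$ over $[s,s+2t]$ exceeds $b^2/(4n)$.

The one-sided maximal inequality of F. Riesz [16] states that, for integrable $w\ge0$, the set of $s$ for which some mean of $w$ over an interval $[s,s+\tau]$ exceeds $\lambda$ has measure at most $\lambda^{-1}\int w$. This proves (7) for $k=1$.

Finally, we iterate in the manner of John and Nirenberg. Let $(t_0,t_1)$ be a component of the open set $\{t\in(0,T):\nu(x(t))>kb\}$, so that $\nu(x(t_0))=kb$. On this component,
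$$x(t)=e^{A(t-t_0)}x(t_0)+\tilde x(t),$$
where $\tilde x$ solves (1) from rest at time $t_0$. Thus $\nu(x(t))>(k+1)b$ implies $\nu(\tilde x(t))>b$. By the case $k=1$, this happens on a set of measure at most $8n\sigma^2\kappa^2b^{-2}(t_1-t_0)$. Summing over the components completes the induction. ∎

## IV. Solution to Problem 1

### A. Exact Condition

**Theorem 1.** Problem 1 has a solution if and only if a certificate exists. The certificate can be chosen convex in each of the following cases:

(a) Problem 1 has a solution, $X_n=\mathbb R^n$, and $X_s$ is convex;

(b) a stable LTI filter of any order with $\|F-I\|_{H_\infty}\le\gamma$ solves Problem 1, the sets $U,X_s,X_n$ are convex, and $0\in U$.

*Proof:* **Necessity.** Fix a solution. Let $\Sigma$ be the set of pairs
$$\Big(x(T),\ \int_0^T(\gamma^2|u|^2-|z|^2)\,dt\Big),$$
taken over all $T\ge0$ and all attacks that are stealthy on $[0,T]$. By (S) and (D), we have $(0,0)\in\Sigma\subset X_s\times[0,\infty)$. Define
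$$V(x)=\inf\{J:(x,J)\in\overline\Sigma\}.$$
This function is lower semicontinuous and nonnegative, vanishes at $0$, and is infinite outside $X_s$. It remains to prove (3).

Let $p$ be a proximal subgradient at $y\in X_n$, and let $\bar u$ attain the maximum in $\varphi(B^\top p)$. Choose $(x_j,J_j)\in\Sigma$ converging to $(y,V(y))$. Prolong the $j$-th attack by the constant $\bar u$ for a time $h\le1$. By causality, the earlier part of the trajectory is unchanged. On the added interval, put $d_j=\int z$ and $D_j=\int|z|^2$, so that $D_j\ge|d_j|^2/h$.

By (D), $D_j\le J_j+h\gamma^2|\bar u|^2$ is bounded. The state therefore moves by $O(\sqrt h)$ on the added interval, uniformly in $j$. For small $h$ and large $j$, the prolonged attack is stealthy and its endpoint $x_j'$ is close to $y$. Moreover,
$$x_j'-y=h(Ay+B\bar u)+B\Gamma d_j+O(h^{3/2})+o(1),$$
where $o(1)$ refers to $j\to\infty$ with $h$ fixed. Insert this into
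$$V(y)+p^\top(x'_j-y)-k|x_j'-y|^2\le V(x_j')\le J_j+h\gamma^2|\bar u|^2-D_j .$$
With a constant $c$ independent of $j$ and $h$, we get
$$h\big[p^\top(Ay+B\bar u)-\gamma^2|\bar u|^2\big]+p^\top B\Gamma d_j+\Big(\frac1h-c\Big)|d_j|^2\le O(h^{3/2})+o(1).$$
The two terms containing $d_j$ sum to at least $-h|\Gamma B^\top p|^2/(4-4ch)$. Let $j\to\infty$, divide by $h$, and let $h\to0$. This gives (3).

**Sufficiency.** Let $V$ be a certificate. For $\varepsilon,h>0$, define a sampled filter that computes $x$ from its own copy of (1). At each time $t_i=ih$, it selects by a fixed rule a pair $(y_i,p_i)$ for $x(t_i)$ as in Lemma 1. If $y_i\in X_n$, it applies $z=-\frac12\Gamma B^\top p_i$ until $t_{i+1}$. Otherwise it *stops*, and applies $z=0$ from then on.

By (4), $|p_i|\le|x(t_i)|/\varepsilon$. For fixed $\varepsilon$ and a fixed horizon, Gronwall's inequality therefore bounds $x$, $\dot x$ and $p_i$ uniformly in $u$ and $h\le1$. On each sampling interval before the stop, (5) and (6) show that $V_\varepsilon$ increases by at most $\int(\gamma^2|u|^2-|z|^2)+O(h^2)$.

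For each integer $j\ge1$, take $\varepsilon=1/j$ and choose $h$ so small that these errors sum to at most $1/j$ on $[0,j]$. Denote the resulting signals by $z_j,x_j$. For all $t\le j$, up to and including the stopping time,
$$V_{1/j}(x_j(t))+\int_0^t|z_j|^2\le\gamma^2\int_0^t|u|^2+\frac1j . \tag{10}$$
After the stop, (10) remains true without its first term.

Fix a free ultrafilter on the positive integers, the same for all attacks. For each attack and each $T$, the sequence $z_j$ is bounded in $L_2(0,T)$. It therefore has a weak limit $z$ along the ultrafilter. These limits are consistent as $T$ varies, and $u\mapsto z$ is causal because each $u\mapsto z_j$ is. Weak lower semicontinuity of the norm gives (D).

The input-to-state map from $L_2(0,T)$ to continuous functions is compact. Hence $x_j\to x$ uniformly on $[0,T]$ along the ultrafilter, where $x$ is the state produced by $z$. Suppose that $x([0,T])\subset X_n$. This compact set has positive distance from the complement of $X_n$. By (4) and (10), the minimizers $y$ associated with $x_j(t)$ are within $O(j^{-1/2})$ of $x_j(t)$ for $t\le T$, up to and including the stop. So, for all $j$ in a member of the ultrafilter, no stop occurs in $[0,T]$ and
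$$\operatorname{dist}(x_j(T),X_s)=O(j^{-1/2}).$$
Since $X_s$ is closed, (S) follows.

**Convexity in case (a).** Put $W(p)=\sup_{(x,J)\in\Sigma}(p^\top x-J)$. This function is convex and lower semicontinuous, and
$$0\le W(p)\le\sup_{x\in X_s}p^\top x . \tag{11}$$
Thus $W^*\ge0$, $W^*(0)=0$, and $W^*=\infty$ outside $X_s$.

Fix $p$, take $\bar u$ as above, and prolong any attack by $\bar u$ for a time $h$. With time measured from the start of the added interval, let $q(t)=e^{A^\top(h-t)}p$. Then
$$\frac{d}{dt}(q^\top x)+|z|^2-\gamma^2|\bar u|^2\ge q^\top B\bar u-\gamma^2|\bar u|^2-\tfrac14|\Gamma B^\top q|^2 .$$
Integrating and taking the supremum over $\Sigma$ gives
$$W(p)\ge W(e^{A^\top h}p)+h\varphi(B^\top p)+O(h^2).$$
If $p\in\partial W^*(y)$, then $y\in\partial W(p)$, so
$$W(e^{A^\top h}p)\ge W(p)+h\,p^\top Ay+O(h^2).$$
Letting $h\to0$ gives (3). Hence $W^*$ is a convex certificate.

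**Convexity in case (b).** Two stealthy attacks can be given the same duration by prefixing the shorter one with zero input. By linearity, their convex combinations are stealthy attacks. The quadratic form $u\mapsto\int_0^T(\gamma^2|u|^2-|z|^2)$ is nonnegative on $L_2(0,T)$, hence convex. Therefore $\Sigma+\{0\}\times[0,\infty)$ is convex. Its closure is the epigraph of the certificate constructed in the necessity part. ∎

### B. Convex Synthesis

The filter in Theorem 1 is obtained as a limit. A convex certificate yields finite-dimensional approximations. In addition, (3) is affine in $y$ for fixed $p$, so sampling $p$ leads to convex constraints.

Fix a sequence $p_0=0,p_1,p_2,\dots$ that is dense in $\mathbb R^n$. For each $N$, consider the following constraints on $w_i\in\mathbb R$ and $y_i\in\mathbb R^n$, where $0\le i,j\le N$:
$$\begin{gathered}
w_0=0,\qquad y_0=0,\qquad y_i\in X_s,\\
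w_j\ge w_i+y_i^\top(p_j-p_i),\qquad p_i^\top Ay_i+\varphi(B^\top p_i)\le0 .
\end{gathered}\tag{12}$$
For given $\gamma$ and an ellipsoid $X_s$, these are linear matrix inequalities with no multipliers to tune. A solution defines
$$W_N(p)=\max_{i\le N}\,[w_i+y_i^\top(p-p_i)].$$

**Theorem 2.** Let $X_s$ be compact and convex. There are numbers $\eta_\varepsilon=O(\varepsilon^{1/4})$, as $\varepsilon\to0$, with the following properties.

(a) Let $V$ be a convex certificate. Consider the filter of order $n$
$$\dot x_f=Ax_f+B(u+\Gamma z),\quad x_f(0)=0,\qquad z=-\tfrac12\Gamma B^\top\nabla V_\varepsilon(x_f), \tag{13}$$
switched permanently to $z=0$ when $x_f-\varepsilon\nabla V_\varepsilon(x_f)$ first leaves $X_n$. This filter satisfies (D). It keeps $x$ within $\eta_\varepsilon$ of $X_s$ for as long as $x$ stays farther than $\eta_\varepsilon$ from the complement of $X_n$.

(b) If $X_n=\mathbb R^n$, Problem 1 has a solution if and only if (12) is feasible for every $N$.

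(c) Suppose that $X_n=\mathbb R^n$ and (12) is feasible for every $N$. Fix $\varepsilon>0$ and $\delta\in(0,1]$. For all large $N$ and any solution of (12), the filter (13) with $V=W_N^*$ keeps $x$ within $\eta_\varepsilon$ of $X_s$. It satisfies (D) with $\delta T$ added to the right side.

*Proof:* Let $L=\max_{y\in X_s}|y|$ and $c=1+\gamma^2\max_{u\in U}|u|^2$. Define
$$\bar V=L\sqrt{\frac c{a\varepsilon}}+\frac c{2a},\qquad\eta_\varepsilon=\sqrt{2\varepsilon\bar V}.$$

(a) For convex $V$, the envelope $V_\varepsilon$ has the Lipschitz gradient $p=(x-y)/\varepsilon$. So (13) is well posed and $x_f=x$. Before the switch, (6) reads
$$\dot V_\varepsilon+|z|^2\le\gamma^2|u|^2-a\varepsilon|p|^2,$$
which gives (D).

Convexity and $V(0)=0$ give $V(y)\le p^\top y$. Hence
$$V_\varepsilon(x)\le L|p|+\frac{\varepsilon|p|^2}2.$$
If $V_\varepsilon>\bar V$, it follows that $a\varepsilon|p|^2>c$, and so $\dot V_\varepsilon<-1$. Therefore $V_\varepsilon\le\bar V$, and (4) gives $|x-y|\le\eta_\varepsilon$ up to and including the switch. The claim follows because $y\in X_s$ always, and $y\notin X_n$ at the switch.

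(b) Suppose that Problem 1 has a solution. Take a convex certificate $V$ from Theorem 1(a). Its conjugate $W$ is finite and nonnegative, vanishes at $0$, and has all its subgradients in $X_s$. Then $w_i=W(p_i)$ and $y_i\in\partial W(p_i)$, with $y_0=0$, satisfy (12).

Conversely, take a solution of (12) for each $N$. The functions $W_N$ are convex and $L$-Lipschitz, satisfy (11), and have $y_i\in\partial W_N(p_i)$. Along a subsequence, $W_N$ converges locally uniformly to a convex function $W$ satisfying (11), and each $y_i$ converges. Thus at every $p_i$ some subgradient $y$ of $W$ satisfies (3).

By density, (3) holds with $y=\nabla W(p)$ wherever $W$ is differentiable. Every subgradient of a finite convex function is a convex combination of limits of nearby gradients [17, Theorem 25.6]. Since (3) is affine in $y$, it holds for all $y\in\partial W(p)$. Hence $W^*$ is a certificate, and Theorem 1 applies.

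(c) For $V=W_N^*$, the gradient $\nabla V_\varepsilon(x)$ maximizes the strongly concave function $p^\top x-W_N(p)-\varepsilon|p|^2/2$ and has norm at most $|x|/\varepsilon$. Locally uniform convergence of $W_N$ therefore implies locally uniform convergence of these gradients.

By the proof of (b), every sequence of solutions with $N\to\infty$ has a subsequence whose limit is the conjugate of a certificate. So, for all large $N$, inequality (6) holds with error at most $\delta$ on the ball $|x|\le L+\eta_\varepsilon+1$. Since $\delta\le1$, the argument in (a) still gives $V_\varepsilon\le\bar V$ while the state is in this ball. Consequently the state never leaves the ball, and both claims follow. ∎

The function $\varphi$ is convex and nonincreasing in $\gamma^2$, so the following program is convex.

**OP$_N$: Least distortion**
$$\underset{\gamma^2\ge0,\ w_i,\ y_i}{\text{minimize}}\quad\gamma^2\qquad\text{subject to (12)} .$$

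Under the assumptions of Theorem 2(b), its values increase to the least $\gamma^2$ for which any causal filter solves Problem 1. Each finite program gives a lower bound that is valid for all filters.

### C. Explicit Filter

In the remainder of the paper, we assume
$$U=\{|u|\le1\},\quad\Gamma=I,\quad X_s=\{|Cx|\le r\},\quad X_n=\{|Mx|<1\},\quad0<\gamma<1 . \tag{14}$$
The matrices $C$ and $M$ may have any rank. The non-stealthy case is $M=0$.

Choose any $K$ for which $A_K=A-KM$ is Hurwitz. Let $\sigma_K$ and $\nu_K$ be the quantities of Section III-B for $(A_K,B,C)$, and put
$$\ell_K=\int_0^\infty\|Ce^{A_Kt}K\|\,dt .$$
The choice $K=0$ is always allowed and gives $\ell_0=0$, $\sigma_0=\sigma$.

Given $0<\kappa\le1$ and $0<\theta<r-\ell_K$, let $\chi$ equal $1$ on $[0,\theta]$, equal $0$ on $[r-\ell_K,\infty)$, and be affine in between. Consider the filter
$$\dot x_f=A_Kx_f+Bv,\quad x_f(0)=0,\qquad v=\kappa\,\chi(\nu_K(x_f))\,u . \tag{15}$$
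It is globally Lipschitz in $x_f$, and its output always lies in $U$.

**Theorem 3.** Assume (14) and $\sigma_K>0$. If
$$r\ge\ell_K+16\sqrt n\,(1-\gamma)\ln(e/\gamma)\,\sigma_K, \tag{16}$$
then (15) solves Problem 1 with
$$(\kappa,\theta)=\begin{cases}\big(1,\ e\sqrt{8n}\,\lceil\ln(1/\gamma)\rceil\,\sigma_K\big),&\gamma\le\frac12,\\[2pt]\big(2(1-\gamma),\ 4\sqrt{8n}\,(1-\gamma)\,\sigma_K\big),&\gamma>\frac12 .\end{cases}$$

*Proof:* We have $2e\sqrt8<16$, $4\sqrt8<16$ and $\lceil\ln(1/\gamma)\rceil\le\ln(e/\gamma)$. So (16) gives $\theta<r-\ell_K$ in both cases.

On any interval where $\nu_K(x_f)>r-\ell_K$, the input $v$ vanishes and $\nu_K(x_f)$ cannot increase. Hence $|Cx_f|\le\nu_K(x_f)\le r-\ell_K$ at all times. Also,
$$\frac d{dt}(x-x_f)=A_K(x-x_f)+KMx,$$
so $|C(x-x_f)|\le\ell_K$ while the attack is stealthy. This proves (S).

For the distortion, $|z|=(1-\kappa)|u|$ when $\nu_K(x_f)\le\theta$, and $|z|\le|u|\le1$ otherwise. Write $\theta=kb$ with $b=\sqrt{8n}\,\sigma_K\kappa/\rho$, where
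$$(k,\rho)=\begin{cases}(\lceil\ln(1/\gamma)\rceil,\ 1/e),&\gamma\le\frac12,\\ (1,\ 1/2),&\gamma>\frac12.\end{cases}$$
Lemma 2, applied to $(A_K,B,C)$ with $|v|\le\kappa|u|$, gives
$$\int_0^T|z|^2\le\big[(1-\kappa)^2+\kappa(2-\kappa)\rho^{2k}\big]\int_0^T|u|^2 .$$
In the first case, the bracket equals $e^{-2k}\le\gamma^2$. In the second, it equals $\gamma^2-(2\gamma-1)(1-\gamma)\le\gamma^2$. ∎

For non-stealthy attacks, let $r_*(\gamma)$ be the infimum of the radii $r$ for which Problem 1 has a solution.

**Theorem 4.** Assume (14) with $M=0$.

(a) Every plant satisfies
$$\frac{(1-\gamma)\sigma}{\sqrt2}\le r_*(\gamma)\le16\sqrt n\,\ln(e/\gamma)\,(1-\gamma)\sigma .$$

(b) For each $n=2^j$ with $j\ge1$, there is a plant of order $n$, with scalar $u$ and $Cx$, such that
$$r_*(\gamma)\ge\tfrac15\sqrt n\,(1-\gamma)\sigma>0\qquad\text{for all }\gamma\in(0,1).$$

*Proof:* (a) The upper bound is Theorem 3 with $K=0$; the case $\sigma=0$ is trivial. For the lower bound, let $P(s)=C(sI-A)^{-1}B$ and $\omega>0$. Use the attack $u=\operatorname{Re}(\xi e^{i\omega t})$, where $\xi$ is a leading unit right singular vector of $P(i\omega)$.

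The long-run root mean square of $u$ is $1/\sqrt2$, and that of its unfiltered response is $\|P(i\omega)\|/\sqrt2$. By (D), the response to $z$ has long-run root mean square at most $\gamma\sigma/\sqrt2$. Hence
$$r\ge\frac{\|P(i\omega)\|-\gamma\sigma}{\sqrt2}.$$
Take the supremum over $\omega$.

(b) Since $n/2$ is a power of two, the Rudin–Shapiro construction [18] gives signs $\epsilon_k=\pm1$ with $\big|\sum_{k=1}^{n/2}\epsilon_ke^{ik\tau}\big|\le\sqrt n$ for all real $\tau$. Take the plant of order $n$ with impulse response
$$g(t)=e^{-t}\sum_{k=1}^{n/2}\epsilon_k\cos(k\Omega t).$$
Its transfer function is the sum of the $n$ terms $\frac12\epsilon_k(s+1\pm ik\Omega)^{-1}$. At any frequency, all but at most one of these have modulus at most $1/\Omega$. So $\sigma\le\frac12+n/\Omega$. Moreover, $\int_0^\infty g^2\to n/8$ as $\Omega\to\infty$.

The attack $u(t)=g(T-t)/\sqrt n$ is admissible on $[0,T]$. By (D) and Cauchy–Schwarz, every solution of Problem 1 gives
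$$Cx(T)=\int_0^Tg(T-t)\,(u+z)\,dt\ge\frac{1-\gamma}{\sqrt n}\int_0^Tg^2 .$$
Let $T\to\infty$. For large $\Omega$, we have $\int_0^\infty g^2\ge n\sigma/5$, which proves the claim. ∎

**Remark 2 (Comparison with the ellipsoidal conditions).** By Theorem 4(a), the radius in (16) with $K=0$ is within a factor $16\sqrt{2n}\ln(e/\gamma)$ of $r_*(\gamma)$. The non-stealthy conditions of [1] admit no such factor.

Take $A=\operatorname{diag}(-1,-\mu)$, $B=(1,\mu)^\top$ and $C=I$, with $0<\mu<1$. The constant gain $1-\gamma$ enforces the radius $\sqrt2(1-\gamma)$. Let $(\mathcal A,\mathcal B)$ describe the plant in series with an LTI filter $F$. The conditions of [1] require an ellipsoid matrix $Q\succ0$ with
$$\mathcal A^\top Q+Q\mathcal A+\alpha Q+\beta^{-1}Q\mathcal B\mathcal B^\top Q\preceq0,\qquad0<\beta\le\alpha .$$
The value $\beta=0$ would force $F=0$, which $\gamma<1$ excludes.

Since $-\mu$ is an eigenvalue of $\mathcal A$, we have $\alpha\le2\mu$. Also, $\alpha Q^{-1}$ dominates the controllability Gramian of $(\mathcal A,\mathcal B)$. The first diagonal entry of this Gramian is at least $(1-\gamma)^2/2$, because $|F(i\omega)|\ge1-\gamma$. The certified radius is therefore at least $(1-\gamma)/(2\sqrt\mu)$, which is unbounded as $\mu\to0$. This weakness of invariant ellipsoids is known in peak-gain analysis [19].

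## V. Example

This section shows that linearity of the filter is itself a source of conservatism. Assume (14) with $M=0$. Let $r_{\rm lin}(\gamma)$ be the infimal radius over stable LTI filters of all orders with $\|F-I\|_{H_\infty}\le\gamma$. For every $n\ge2$, we construct a plant with $\sigma=1$ and
$$r_{\rm lin}(\gamma)\ge(2n-2)(1-\gamma),\qquad r_*(\gamma)\le1+\frac3\gamma\qquad(0<\gamma<1). \tag{17}$$

### A. Description of the system

We use all-pass factors with widely separated poles, as in [20]. With $a_k=\Lambda^{-k}$ and $\Lambda$ large, let
$$P(s)=\frac{a_1}{s+a_1}\prod_{k=2}^n\frac{a_k-s}{a_k+s}=\sum_{k=1}^n\frac{c_ka_k}{s+a_k}.$$
Then $\sigma=1$. A realization is $\dot x_k=a_k(v-x_k)$ with $Cx=\sum_kc_kx_k$.

As $\Lambda\to\infty$, the residues give $|c_1|\to1$ and $|c_k|\to2$ for $k\ge2$. At the points $s_k=\Lambda^{-k-1/2}$, we have $P(s_k)\to(-1)^{n-k}$ for $1\le k\le n$.

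### B. Attack analysis: linear filters

Let $F$ be an LTI filter as above, and let $g$ be the impulse response of $G=PF$. The attacks $u(t)=\operatorname{sign}g(T-t)$ show that safety requires $r\ge\int_0^\infty|g|$.

Put $s_0=\infty$, so that $G(s_0)=0$. For $t>0$, the functions $e^{-s_kt}-e^{-s_{k-1}t}$ are nonnegative and sum to at most one. Hence
$$\int_0^\infty|g|\ge\sum_{k=1}^n|G(s_k)-G(s_{k-1})| .$$
By the maximum principle, the real number $F(s_k)$ is at least $1-\gamma$. The values $G(s_k)$ therefore alternate in sign. The sum is at least $(1-\gamma)(2n-1-o(1))$, where $o(1)\to0$ as $\Lambda\to\infty$ independently of $F$ and $\gamma$. This gives the first inequality in (17).

### C. Attack prevention: synthesis of the filter

Use (15) with $K=0$, $\kappa=1$, $\theta=1+\sqrt8/\gamma$ and $r=1+3/\gamma$. Safety follows as in Theorem 3. Since $|v|\le1$, every state that is reached has $|x_k|\le1$.

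For large $\Lambda$, the free response $f(t)=\sum_kc_kx_ke^{-a_kt}$ from such a state satisfies
$$|f(t)-f(t')|\le3\sum_k\big(e^{-a_kt}-e^{-2a_kt}\big)\le1\qquad(t\le t'\le2t).$$
Indeed, $e^{-\tau}-e^{-2\tau}\le\min\{\frac14,\tau,e^{-\tau}\}$, and at most one of the numbers $a_kt$ lies in $[\Lambda^{-1/2},\Lambda^{1/2})$. The sum is thus at most $\frac14+o(1)$, uniformly in $t$.

Consequently, $|f(t)|>1+b$ implies $b^2<t^{-1}\int_0^{2t}f^2$. Using this in place of (8), together with (9) and the maximal inequality, gives
$$\operatorname{meas}\{t\le T:\nu(x(t))>1+b\}\le\frac8{b^2}\int_0^T|v|^2 .$$
Take $b=\sqrt8/\gamma$. The correction $z$ vanishes outside this set and has modulus at most one on it. Since $|v|\le|u|$, (D) follows, and (17) is proved.

For instance, take $n=101$ and $\gamma=\frac12$. Every LTI filter needs a radius of at least $100$, whereas (15) enforces the radius $7$.

For scalar $u$ and $Cx$, a gap of order $n$ is the largest possible. The $L_1$ norm of the plant's impulse response is at most twice the sum of its Hankel singular values [21], hence at most $2n\sigma$. The constant gain $1-\gamma$ and Theorem 4(a) then give $r_{\rm lin}\le2\sqrt2\,n\,r_*$.

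## VI. Conclusion

We have characterized when a causal filter can keep a stable plant, initially at rest, safe under actuator attacks with a prescribed $L_2$ distortion. For non-stealthy attacks and compact convex safe sets, the characterization reduces to a sequence of convex programs. In the non-stealthy case of (14), with $\gamma$ fixed, the worst-case safe radius has order $\sqrt n\,\sigma$, whereas LTI filters can require order $n\sigma$.

Three questions remain. We have no convergence rate for OP$_N$. The exact condition for stealthy attacks has not been reduced to convex programs. Finally, we do not know the best dependence on $\gamma$ in Theorem 4(a) as $\gamma\to0$.
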